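\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\ba}{{\mathbf{a}}}
\newcommand{\bb}{{\mathbf{b}}}
\newcommand{\bh}{{\mathbf{h}}}
\newcommand{\bv}{{\mathbf{v}}}
\newcommand{\bw}{{\mathbf{w}}}
\newcommand{\cK}{{\mathcal{K}}}
\newcommand{\cS}{{\mathcal{S}}}
\newcommand{\F}{{\mathbb{F}}}
\newcommand{\Z}{{\mathbb{Z}}}

\begin{document}

\title{A Short Proof of the Hybrid Storage Bound \\ for Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit private information retrieval of one of $M$ messages from $N$ non-colluding databases, each with room for a fraction $\mu$ of the library. Banawan, Arasli and Ulukus showed that, over a large enough field, storage ratio $\mu=\frac{t}{KN}$ allows a normalized download cost of $1+\frac{K}{t}+\cdots+(\frac{K}{t})^{M-1}$ for all $1\leq K\leq t\leq N$. We give a short, self-contained proof of this bound, using their storage and a retrieval scheme described by one formula. The messages are written on the cube $\Z_t^M$, and a query translates them so that the desired message sits in the same place at every database while the others slide together. Each cell outside one corner is requested from $K$ databases. This one rule gives both the download cost and the number of symbols needed to decode each desired row. The scheme needs no recursion and no averaging over answer lengths. Its message size is exponential in $M$.
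\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{Chor}, a user downloads one of $M$ messages from $N$ databases, and no single database may learn which one. When every database holds the whole library, the least download per desired symbol is $1+\frac1N+\cdots+\frac{1}{N^{M-1}}$ \cite{SJ}. Storage can be saved by encoding the messages with an $(N,K)$ MDS code \cite{BU}, or by keeping each piece of a message at only $t$ databases \cite{AKT}, as in coded caching \cite{MN}. Banawan, Arasli and Ulukus \cite{BAU} combined the two methods and obtained the bound restated in Theorem~\ref{thm}. They present its proof through a worked example with $N=6$ and $M=2$.

The closest earlier works are \cite{GZT}, \cite{ZTSL} and \cite{ZYQT}. Guo, Zhou and Tian \cite{GZT} derive the bound by running a capacity-achieving scheme for MDS-coded databases on $t$ databases at a time. The work then lies in that scheme. The original one \cite{BU} is built recursively, from sums of one message up to sums of all $M$. The simplest ones we know are Construction~A of Zhou, Tian, Sun and Liu \cite{ZTSL} and the scheme of Zhu, Yan, Qi and Tang \cite{ZYQT}. Both expand a query into several sub-queries, verify that these together reach each desired row at $K$ databases, and compute the expectation of a random answer length.

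In this paper, we index the message rows and the answers by the cells of one cube, and translate each message along every axis except its own. A cell then refers to the same desired row at all databases, and the cells that need no answer are the same for all queries. We therefore just ask for every other cell $K$ times. The sub-queries, the count of how often a row is reached, and the expected length calculation all drop out.

Several ingredients are borrowed. The storage is that of \cite{BAU}. Shifting one coordinate of a random query goes back to \cite{Chor}, and its use with dummy zero rows to \cite{TSC,ZTSL,ZYQT}. Decoding the interference from $K$ clean symbols appears in \cite{TGE,BU}. Along a single line of our cube, the decoding is that of Construction~A, and our scheme may be viewed as an explicit symmetrization of that construction in the spirit of \cite{TSC}. For replicated databases, a non-recursive scheme indexed by strings is given in \cite{BEP}. Our contribution is the cube layout with the answer rule \eqref{answer}, and the shorter proof that results. The proof invokes no earlier PIR result.

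\section{System Model}
We use the model of \cite{BAU}. The messages $\mathcal{W}=(W_1,\dots,W_M)$ are independent and uniform on $\F_q^L$, and entropies are in $q$-ary units. Database $n\in[N]$ holds a function $Z_n$ of $\mathcal{W}$ with $H(Z_n)\leq\mu ML$, where $\frac1N\leq\mu\leq1$. The storage is \emph{non-mixing}: messages are cut into rows, and each row is MDS-coded on its own.

To retrieve $W_\theta$, the user draws queries $Q_1^{[\theta]},\dots,Q_N^{[\theta]}$ independently of $\mathcal{W}$. Database $n$ returns a function $A_n^{[\theta]}$ of $Q_n^{[\theta]}$ and $Z_n$. Privacy requires that, for all $n,\theta,\theta'$,
\begin{align}\label{privacy}
(Q_n^{[\theta]},A_n^{[\theta]},\mathcal{W})\sim(Q_n^{[\theta']},A_n^{[\theta']},\mathcal{W}),
\end{align}
where $\sim$ means equality in distribution. Reliability requires $H(W_\theta|Q_{1:N}^{[\theta]},A_{1:N}^{[\theta]})=o(L)$. The normalized download cost is
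\begin{align}\label{cost}
D=\frac1L\sum_{n=1}^N H(A_n^{[\theta]}),
\end{align}
and $D^*(\mu)$ is its infimum over all message sizes and all private and reliable schemes with storage ratio $\mu$. From now on we omit the superscript $[\theta]$.

\section{Motivating Example}\label{example}
Take $M=2$, $t=3$ and $K=2$. Databases $0,1,2$ store the inner products of each row with $\bh_0,\bh_1,\bh_2\in\F_q^2$, respectively, and any two of these vectors are independent. Write the rows of $W_1$ and $W_2$ on two copies of the grid $\Z_3^2$, with the first coordinate running downwards:
\begin{align*}
W_1:\begin{pmatrix}0&0&0\\0&0&0\\ \ba_0&\ba_1&\ba_2\end{pmatrix},\qquad
W_2:\begin{pmatrix}0&0&\bb_0\\0&0&\bb_1\\0&0&\bb_2\end{pmatrix}.
\end{align*}
A query $(u_1,u_2)$ tells a database to rotate $W_1$ right by $u_2$, rotate $W_2$ down by $u_1$, and add the two grids. The upper left $2\times2$ corner is always zero. Each of the other five cells $(x_1,x_2)$ is reported by the two databases $n$ with $x_1+x_2-n\in\{0,1\}$ modulo $3$.

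To retrieve $W_1$, the user draws $(u_1,u_2)$ uniformly and sends $(u_1+n,u_2)$ to database $n$. Each query is uniform, as it would be for $W_2$. Table~\ref{table} lists the answers when $u_1=u_2=0$. The cells $(0,2)$ and $(1,2)$ reveal $\bb_1$ and $\bb_2$. Once these are cancelled, every $\ba_j$ is seen at two databases. Thus $10$ downloaded symbols yield $6$ desired ones, and $D=1+\frac23$.

\begin{table}[t]
\centering
\caption{Answers for $M=2$, $t=3$, $K=2$, $\theta=1$}
\label{table}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
cell & DB0 & DB1 & DB2\\
\hline
$(0,2)$ & & $\bh_1^T\bb_2$ & $\bh_2^T\bb_1$\\
$(1,2)$ & $\bh_0^T\bb_1$ & & $\bh_2^T\bb_2$\\
\hline
$(2,0)$ & & $\bh_1^T\ba_0$ & $\bh_2^T\ba_0$\\
$(2,1)$ & $\bh_0^T\ba_1$ & & $\bh_2^T\ba_1$\\
$(2,2)$ & $\bh_0^T(\ba_2+\bb_2)$ & $\bh_1^T(\ba_2+\bb_1)$ & \\
\hline
\end{tabular}
\end{table}

\section{Main Results}
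We prove the main theorem of \cite{BAU} for all parameters. Its assumption of a sufficiently large field is made explicit as $q\geq N$.

\begin{theorem}\label{thm}
Let $M,N\geq1$ and $q\geq N$. On $[\frac1N,1]$, the function $D^*(\mu)$ is at most the lower convex hull of the points $(\frac{t}{KN},D(t,K))$, taken over the integers $1\leq K\leq t\leq N$, where
\begin{align}
D(t,K)=1+\frac Kt+\cdots+\left(\frac Kt\right)^{M-1}.
\end{align}
Each of these points is attained at a finite message size, with zero error and with answer lengths that do not depend on the queries.
\end{theorem}

Section~\ref{scheme} contains the whole proof. We first make two remarks.

\begin{remark}
The schemes of \cite{ZTSL,ZYQT} are analyzed for expected answer length. The cost \eqref{cost} also charges for the entropy of a random length, so deducing Theorem~\ref{thm} from them takes a further, routine, amortization or symmetrization step. With fixed lengths, counting the downloaded symbols is enough.
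\end{remark}

\begin{remark}
For $K<t$, our message size is $\binom Nt K(t-K)t^{M-1}$, whereas the sizes in \cite{ZTSL,ZYQT} do not grow with $M$. Theorem~\ref{thm} places no restriction on $L$. For $t=N>K$, exponential growth in $M$ is unavoidable among linear capacity-achieving schemes with fixed answer lengths \cite{XZ}.
\end{remark}

\section{Proposed Scheme}\label{scheme}
Fix $1\leq K\leq t\leq N$. Choose $\bh_1,\dots,\bh_N\in\F_q^K$ such that any $K$ of them are independent, e.g., the columns of a Vandermonde matrix. Then any $\bw\in\F_q^K$ is determined by $K$ of the symbols $\bh_n^T\bw$. We call this the MDS property.

\subsection{Storage Phase}
Split every message into equal parts, one for each $t$-subset $\cS$ of the databases, and cut each part into rows $\bw\in\F_q^K$. For every row of part $\cS$, each database $n\in\cS$ stores $\bh_n^T\bw$. A database belongs to a fraction $\frac tN$ of the subsets, so $\mu=\frac{t}{KN}$.

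The parts are retrieved with independent randomness, so it suffices to treat one subset $\cS$. If $t=K$, the user downloads everything, at cost $M=D(K,K)$. Assume $K<t$, and relabel the databases of $\cS$, together with their vectors $\bh_n$, by $n\in\Z_t$.

Let $\cK=\{0,\dots,K-1\}\subset\Z_t$, and call the elements $x\in\Z_t^M$ \emph{cells}. Give this part of $W_m$ one row $\bw_m(x)$ for every cell with $x_m\notin\cK$, and put
\begin{align}\label{blank}
\bw_m(x)=0\quad\text{whenever }x_m\in\cK.
\end{align}
These zeros are not stored. The part has $K(t-K)t^{M-1}$ symbols.

\subsection{Retrieval Phase}
Let $e_m$ be the $m$th unit vector of $\Z_t^M$. Write $s(x)=x_1+\cdots+x_M$, and let $\pi_m x=x-x_me_m$ be $x$ with its $m$th coordinate set to zero. \emph{Assign each cell $x$ to the $K$ databases $n$ with $s(x)-n\in\cK$.}

The user draws $U$ uniformly from $\Z_t^M$ and sends $Q_n=U+ne_\theta$ to database $n$. For each cell $x$ assigned to it, the database answers
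\begin{align}\label{answer}
A_n(x)=\sum_{m=1}^M\bh_n^T\bw_m(x-\pi_mQ_n).
\end{align}
The $m$th coordinate of $x-\pi_mQ_n$ is $x_m$. Hence, by \eqref{blank}, $A_n(x)=0$ for all $x\in\cK^M$, and these answers are not transmitted.

\subsubsection{Privacy}
For every $\theta$, the query $Q_n$ is uniform and independent of $\mathcal{W}$, and the answer rule does not involve $\theta$. This gives \eqref{privacy}.

\subsubsection{Download Cost}
Each cell outside $\cK^M$ costs $K$ symbols, so
\begin{align}
D\leq\frac{K(t^M-K^M)}{K(t-K)t^{M-1}}=D(t,K).
\end{align}

\subsubsection{Reliability}
We have $\pi_\theta Q_n=\pi_\theta U$, and $\pi_mQ_n=\pi_mU+ne_\theta$ for $m\neq\theta$. With $\bv(z)=\sum_{m\neq\theta}\bw_m(z-\pi_mU)$, the answer \eqref{answer} therefore reads
\begin{align}\label{split}
A_n(x)=\bh_n^T\bw_\theta(x-\pi_\theta U)+\bh_n^T\bv(x-ne_\theta).
\end{align}
The cells assigned to database $n$ are exactly the cells $x=z+ne_\theta$ with $s(z)\in\cK$. Fix such a $z$. For the $K$ values of $n$ with $z_\theta+n\in\cK$, the first term of \eqref{split} vanishes by \eqref{blank}, leaving $A_n(z+ne_\theta)=\bh_n^T\bv(z)$. By the MDS property, the user learns $\bv(z)$.

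The user can thus remove the second term from every answer. For each cell $x$, what remains is $\bh_n^T\bw_\theta(x-\pi_\theta U)$ from the $K$ databases assigned to $x$. The MDS property gives $\bw_\theta(x-\pi_\theta U)$, and as $x$ ranges over the cube this is every desired row.

\subsection{Memory Sharing}
Apply two of these schemes, with independent randomness, to fractions $\lambda$ and $1-\lambda$ of every message. For rational $\lambda$ this is done by repeating each scheme a suitable number of times, and it averages their storage ratios and their download costs. The hull is piecewise linear with rational vertices, so the bound holds at all rational $\mu$. It extends to all $\mu$ because $D^*$ is non-increasing and the hull is continuous. This proves Theorem~\ref{thm}. \hfill$\blacksquare$

\end{document}
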